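# The price of small agent states in distributed optimization: A sharp trade-off between memory, noise and time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $n$ agents on a directed graph can minimize a strongly convex, non-separable function of $n$ variables without storing copies of the decision vector. Lie bracket approximations show that such copies can be avoided. We determine the price of avoiding them, over all time-varying nonlinear dynamics with a common clock and bounded states and speeds. Suppose that the graph is strongly connected, that the agents hold private $\mathcal C^{k+1}$ costs from a fixed well-conditioned class, and that accuracy $\varepsilon$ is required under worst-case measurement errors of size $\varepsilon^a$, $a>1$. For a fixed network, the optimal time is then $\max\{1,\varepsilon^{-n/k+a(w+1)}\}$ up to logarithmic factors, where $w$ is the smallest number of state components that an agent can read. If the coupling is public and each agent has one private number, the same formula holds with $n-1$ in place of $n$ and with the largest such $w$. The lower bound is non-asymptotic. At a fixed small accuracy, polynomial time and an inverse polynomial noise margin force some agent to read $\Omega(n/\log n)$ components, even for analytic public couplings. For Lipschitz dynamics we also prove lower bounds under white noise and under noise-free exponential stability.

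## 1 INTRODUCTION

In most distributed algorithms for problems with coupled costs, every agent maintains an estimate of the whole decision vector, see, e.g., [3], [4]. The state of an agent then grows with the network. This is a recognized obstacle to scalability, and it can be mitigated when the coupling is sparse [5]. Michalowsky, Gharesifard and Ebenbauer [1], [2] proposed a way around it that needs no sparsity. Their agents relay information through small oscillations of the states they already have. In [1] they showed that, on a strongly connected graph, every analytic vector field is a possibly infinite sum of Lie brackets of locally computable vector fields. For linear maps, a related result is due to Costello and Egerstedt [6]. These results leave open whether agents with small states can solve general convex problems *efficiently*, by Lie brackets or by any other means.

The present work answers this question for smooth, strongly convex problems. We prove a lower bound that holds for arbitrary measurable time-varying laws. Informally, an agent that reads $w$ numbers to precision $\eta$ and moves at bounded speed for a time $T$ can put only about $T\eta^{-(w+1)}$ bits of knowledge to use. This is so even if it knows its cost completely. Minimizing $\mathcal C^{k+1}$ costs to accuracy $\varepsilon$ requires about $\varepsilon^{-n/k}$ such bits. We then construct smooth dynamics that attain this bound up to logarithmic factors when $\eta=\varepsilon^a$, $a>1$. The construction works on every fixed strongly connected graph and for every choice of state dimensions, including one scalar per agent.

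Known lower bounds in distributed optimization typically count transmitted bits [7] or communication rounds [8], and do not limit the memory of the agents. Memory–query trade-offs [9], [10], [11] concern a single machine with a first-order oracle and are polynomial in the dimension. The closest model we know of is space-bounded or memoryless communication complexity [12], [13], in which two parties compute a Boolean function. To our knowledge, the trade-off established here is new.

Several ingredients are classical. The lower bound combines the counting arguments of Shannon [14] and Nečiporuk [15] with the entropy method behind Vitushkin's theorem on superpositions [16], [17]. That noise limits analog systems to finitely many effective states is shown in [18]. The upper bound uses the familiar idea of simulating a discrete machine by a differential equation, cf. [19].

## 2 PRELIMINARIES

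### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\mathbf 1$ for the vector of ones. The $j$th derivative in the direction $v$ is $\partial_v^j$, and $\partial_i$ is the partial derivative with respect to $x_i$. We put $t_+=\max\{t,0\}$. Logarithms are to base two.

For an integer $k\ge1$, let $\Phi_k$ be the set of all $\varphi\in\mathcal C^{k+1}(\mathbb R^n)$ that satisfy, everywhere and for all unit vectors $v$,
$$|\partial_v\varphi|\le\sqrt n,\qquad |\partial_v^2\varphi|\le\tfrac12,\qquad |\partial_v^j\varphi|\le1\quad(3\le j\le k+1).$$

### 2.2 Basics on graph theory

The network is a directed graph $\mathcal G$ on $\{1,\dots,n\}$, $n\ge2$. As in [1], an edge $(i,j)$ means that agent $i$ can read the state of agent $j$. The set $\mathcal N(i)$ consists of $i$ and all such $j$. The graph is strongly connected if every node can be reached from every other node along a directed path.

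Agent $i$ has a state $z_i\in\mathbb R^{m_i}$, $m_i\ge1$. Its first component $x_i$ is the output of the agent, and the other components may be used freely. The complete state $z$ has dimension $N=\sum_i m_i$. Agent $i$ reads the stacked vector $z_{\mathcal N(i)}$, which has dimension
$$w_i=\sum_{j\in\mathcal N(i)}m_j .$$
We let $\underline w=\min_i w_i$ and $\overline w=\max_i w_i$.

## 3 PROBLEM SETUP

The agents have to solve
$$\min_{x\in\mathbb R^n}\ F(x)=\frac12\sum_{i=1}^n(x_i-\theta_i)^2+\frac1n\sum_{i=1}^n\varphi_i(x),\tag{1}$$
where $\theta_i\in[-\frac12,\frac12]$ and $\varphi_i\in\Phi_k$. The pair $(\theta_i,\varphi_i)$ is the *data* of agent $i$. Since $\frac12I\preceq\nabla^2F\preceq\frac32I$, there is a unique minimizer $x^\star$. We call (1) an *instance* if $x^\star\in[-\frac34,\frac34]^n$.

The *private class* consists of all instances. The *public class* consists of those with $\varphi_1=\dots=\varphi_n=\varphi$. In the public class all agents know the coupling $\varphi$, and only the numbers $\theta_i$ are private.

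**Definition 1.** A *law* of agent $i$ is a Borel function $g_i:[0,T]\times\mathbb R^{w_i}\to[-1,1]^{m_i}$. An *$\eta$-execution* of $(g_1,\dots,g_n)$ is an absolutely continuous function $z$ with $z(0)=0$ such that, for some measurable $y_i$ and almost all $t$,
$$\dot z_i(t)=g_i(t,y_i(t)),\qquad |y_i(t)-z_{\mathcal N(i)}(t)|_\infty\le\eta .\tag{2}$$
The laws *reach* $p\in\mathbb R^n$ with parameters $(\varepsilon,\eta,T,R)$ if every $\eta$-execution stays in $[-R,R]^N$ and satisfies $|x(T)-p|\le\varepsilon\sqrt n$. •

**Definition 2.** A *distributed algorithm* assigns a law to each agent as an arbitrary function of that agent's data. It *solves* a class if its laws reach $x^\star$ for every instance in the class. We denote by $T^\star(\varepsilon,\eta)$ the infimum of all $T$ for which the class can be solved with parameters $(\varepsilon,\eta,T,1)$. •

Thus $\varepsilon$ is a root mean square error. An algorithm may be designed with full knowledge of the graph and the parameters, and local computation is free.

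**Remark 1.** The unit speed bound fixes the unit of time. For laws bounded by $V$, replace $T$ by $VT$. If no bound on the states is given, one can take $R=T$.

The Lie bracket schemes of [1], applied to the public class, fit Definition 2 after this normalization. Indeed, $x_i-\theta_i$ is locally computable, and all remaining terms depend on $\varphi$ alone. Filters and estimates of other agents' states only increase the $m_i$. Since (1) is a special case of the constrained problem in [1], our lower bounds apply to that problem as well. •

## 4 MAIN RESULTS

### 4.1 A lower bound for arbitrary dynamics

In this subsection the graph is arbitrary, $0<\varepsilon,\eta\le1$ and $R,T\ge1$. The last condition is harmless because laws can be extended by zero. Define
$$H_i=m_i\,\frac{5T}{\eta}\Big(\frac{9R}{\eta}\Big)^{w_i}\log\frac{4T}{\varepsilon\eta}.\tag{3}$$
We first show that only $H_i$ bits of a law matter, however irregular the law is.

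**Lemma 1.** Fix $(\varepsilon,\eta,T,R)$. To each law of agent $i$ one can associate a *table*, from a set of at most $2^{H_i}$ possibilities, with the following property. If two tuples of laws have the same tables and reach $p$ and $p'$, respectively, then $|p-p'|\le3\varepsilon\sqrt n$. •

The proof is in Section 7.1. The next lemma, proved in Section 7.2, provides many costs whose minimizers can be displaced independently.

**Lemma 2.** There is $\gamma\in(0,1]$, depending only on $k$, with the following property. Let $Q\subseteq[-\frac12,\frac12]^n$ be an axis-parallel cube of side $\kappa$, and suppose that
$$q=\big\lfloor\gamma(\kappa^{k+1}/\varepsilon)^{1/k}\big\rfloor\ge2 .\tag{4}$$
Then there is a set $\Theta\subset Q$ of at least $(q/5)^n$ points, on which each coordinate takes at most $q$ values, and for every $b\in\{\pm1\}^\Theta$ there is a function $\varphi_b\in\mathcal C^\infty$, such that:

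1. $\kappa^{-1}\varphi_b\in\Phi_k$, and $\varphi_b$ is supported within distance $\kappa\sqrt n/(2q)$ of $Q$;
2. for every $p\in\Theta$, the minimizer of $\frac12|x-p|^2+\varphi_b(x)$ is $p+2\varepsilon b_p\mathbf 1$ and lies in $[-\frac58,\frac58]^n$. •

**Theorem 1.** Consider a distributed algorithm with parameters $(\varepsilon,\eta,T,R)$.

(i) If it solves the public class and $q=\lfloor\gamma\varepsilon^{-1/k}\rfloor\ge2$, then
$$q\sum_{i=1}^nH_i\ge(q/5)^n.$$

(ii) If it solves the private class and $q=\lfloor\gamma(n^{k+1}\varepsilon)^{-1/k}\rfloor\ge2$, then
$$H_i\ge(q/5)^n\quad\text{for every agent } i.$$

Both statements remain true if only instances with real-analytic costs have to be solved. •

*Proof.* (i) Let $\Theta$ be as in Lemma 2. Call $b\in\{\pm1\}^\Theta$ *realizable* if there are laws $g_i[p_i]$, one for each agent $i$ and each value of the $i$th coordinate on $\Theta$, such that $(g_1[p_1],\dots,g_n[p_n])$ reaches $p+2\varepsilon b_p\mathbf 1$ for every $p\in\Theta$.

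If $b_p\ne b'_p$, the two targets are at distance $4\varepsilon\sqrt n$. By Lemma 1, different realizable patterns therefore have different lists of tables. Hence
$$\#\{b:\ b\text{ is realizable}\}\le2^{\,q\sum_iH_i}.\tag{5}$$
Now take $\kappa=1$. Applying the algorithm to the instances $\varphi=\varphi_b$, $\theta\in\Theta$, shows that all $2^{\#\Theta}$ patterns are realizable. This gives (i).

(ii) Fix $i$ and some $j\neq i$. Take $\kappa=1/n$ and center $Q$ at the origin. For $p\in\Theta$ consider the instance with
$$\theta=0,\qquad \varphi_i=n\varphi_b,\qquad \varphi_j(x)=-n\,p^\top x,$$
all other couplings being zero. These functions belong to $\Phi_k$, and $F$ equals $\frac12|x-p|^2+\varphi_b$ up to a constant. The law of agent $i$ depends only on $b$, and all other laws depend only on $p$. By Lemma 1, the table of agent $i$ determines $b$. Thus $H_i\ge\#\Theta$.

For the last claim, convolve the finitely many $\varphi_b$ with a narrow Gaussian. This makes them analytic and preserves their derivative bounds. By strong convexity, each minimizer moves by less than $\min\{\varepsilon/4,1/8\}$ if the Gaussian is narrow enough. The targets remain more than $3\varepsilon\sqrt n$ apart, so the same counting applies. ∎

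The constant $\gamma$ does not depend on $n$. Choosing $q=10$ therefore gives an exponential bound at a fixed accuracy.

**Corollary 1.** Let $\varepsilon_k=(\gamma/10)^k$. Every algorithm that solves the analytic public instances with parameters $(\varepsilon_k,\eta,T,R)$ satisfies
$$50N\,\frac T\eta\Big(\frac{9R}\eta\Big)^{\overline w}\log\frac{4T}{\varepsilon_k\eta}\ \ge\ 2^n .$$
In particular, if $T$, $R$ and $1/\eta$ are polynomial in $n$, then $\overline w=\Omega(n/\log n)$. •

The last statement uses $N\le n\overline w$. On graphs of bounded degree, it follows that no choice of brackets, inputs or filters of bounded order makes the approach of [1] efficient for all analytic costs. Either the product of speed and time is exponentially large in $n$, or the tolerated measurement error is exponentially small.

### 4.2 The optimal time

We next show that Theorem 1 can be attained. To this end an agent must use nearly all the digits that it can read, and it must make a new decision roughly every $\eta$ units of time. Both must be achieved without any additional state.

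Let $A\ge1$ and $\lambda\ge2$ be integers, and put
$$L=2^{1-A},\qquad u=2^{-\lambda}L .$$
Assume $\eta\le u/8$. We call the scalar components of $z$ *cells*, and we divide $[-1,1]$ into $2^A$ *blocks* of length $L$. A cell holds the *word* $D\in\{0,\dots,2^A-1\}$ and the *register value* $c\in\{0,\dots,2^\lambda-2\}$ if it is within $2\eta$ of
$$-1+DL+(c+1)u .\tag{6}$$
Since $3\eta<u/2$, any measurement of the cell then determines $D$ and $c$. We say that the *token* is at agent $j$ and has value $c$ if the first cell of $j$ has register value $c$ and all other registers are zero. The location of the token will follow a fixed schedule.

**Lemma 3.** Let the token be at $j\in\mathcal N(i)\setminus\{i\}$. Each of the following operations can be carried out, in every $\eta$-execution, by $\mathcal C^\infty$ laws that vanish near the ends of their time interval.

1. *Pass, in time $4L$.* The token moves to $i$, and all words are preserved. The new token value is any prescribed function of the old value and of the words that $i$ can read.
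2. *Write, in time $4$.* One word of agent $i$ is changed by an integer that is any prescribed function of the token value, provided that the result is a word.

Only the law of agent $i$ depends on the prescribed function. •

The proof is in Section 7.3. Passing is fast because it moves only the least significant digits of a cell.

For the rest of this subsection, fix a strongly connected graph, the dimensions $m_i$, and numbers $k$ and $a>1$. Implied constants may depend on all of these. Let $\eta=\varepsilon^a$ and $B=\lceil\log(1/\varepsilon)\rceil+C_0$, where $C_0$ is a constant integer.

We consider deterministic *programs* that act on $B$-bit integers $X_1,\dots,X_n$, initially zero. A program does not depend on the data, has $O(\log B)$ bits of working memory, and stops after $B^{O(1)}$ steps. It comes with a fixed nonempty set $S$ of agents and a fixed list of $\ell$ bit positions in $X_1,\dots,X_n$. The contents of these positions form the *index*. In one step the program updates its working memory and may do one of the following:

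- read or write one bit of some $X_j$;
- read one of the first $O(B)$ bits of some $\theta_j$;
- *query* an agent $i\in S$, which returns a bit that is any prescribed function of its data, the working memory and the index.

**Lemma 4.** For small $\varepsilon$, every such program can be executed by a distributed algorithm with $\mathcal C^\infty$ laws and states in $[-1,1]^N$, in time
$$B^{O(1)}\big(1+2^\ell\eta^{\,w+1}\big),\qquad w=\min_{i\in S}w_i .$$
At the end of every $\eta$-execution, $x_j$ is within $2^{1-B}$ of $-1+2^{1-B}X_j$ for all $j$. •

This is proved in Section 7.4. Applying it to a coordinate descent that works in place yields our main result.

**Theorem 2.** Fix a strongly connected graph, dimensions $m_i\ge1$, an integer $k\ge1$ and $a>1$. Let
$$\nu=\begin{cases}\dfrac nk-a(\underline w+1)&\text{for the private class,}\\[2mm] \dfrac{n-1}k-a(\overline w+1)&\text{for the public class.}\end{cases}$$
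There are constants $c,C>0$ such that, for all sufficiently small $\varepsilon$,
$$\frac{c\,\varepsilon^{-\nu_+}}{\log(1/\varepsilon)}\ \le\ T^\star(\varepsilon,\varepsilon^a)\ \le\ \varepsilon^{-\nu_+}\big(\log(1/\varepsilon)\big)^C .$$
The upper bound is achieved with $\mathcal C^\infty$ laws. •

The proof is in Section 7.5. The time is thus polylogarithmic in $1/\varepsilon$ exactly when $\nu\le0$. Below this threshold, every missing component in the relevant $w_i$ costs a factor $1/\eta$. The graph enters the exponent only through $\underline w$ or $\overline w$. Path lengths, which govern the degree of the brackets in [1], do not enter it at all.

### 4.3 Other notions of robustness

Some robustness requirement is needed for the lower bounds, since $\nu<0$ for large $a$. It does not have to be robustness to worst-case noise. We first replace it by a stability requirement on the noise-free system.

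**Definition 3.** An *exponentially stable scheme* for a set of instances assigns to the data of each agent a Borel function $g_i:[0,\infty)\times\mathbb R^{w_i}\to\mathbb R^{m_i}$. These functions are Lipschitz in the second argument on bounded sets, uniformly in time and in the data. Moreover, there are $M\ge1$ and $\mu>0$ such that, for every instance, the system $\dot z_i=g_i(t,z_{\mathcal N(i)})$ has a solution $z^\star$ on $[0,\infty)$ with the following properties:

1. $|z^\star|_\infty\le M$ and $|\dot z^\star|_\infty\le M$, and the output of $z^\star$ equals $x^\star$ at all integer times;
2. for all $t\ge t_0\ge0$, every solution with $|z(t_0)-z^\star(t_0)|_\infty\le M$ satisfies
$$|z(t)-z^\star(t)|_\infty\le Me^{-\mu(t-t_0)}|z(t_0)-z^\star(t_0)|_\infty .\qquad\bullet$$

The solution $z^\star$ may be an equilibrium. It may also be an oscillation that passes through the optimizer at sampling instants.

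**Theorem 3.** (i) If the private class admits an exponentially stable scheme, then $w_i\ge n/k-1$ for every agent $i$.

(ii) If $\overline w+1<(n-1)/k$, then there is a single $\varphi\in\Phi_k$ such that the public instances with coupling $\varphi$ admit no exponentially stable scheme, whatever its constants. •

The proof is in Section 7.6. For $\mathcal C^2$ costs, which is the regularity in the problem setup of [1], part (i) says that every agent must read at least $n-1$ numbers. Time-varying inputs do not remove this requirement.

The exponential dependence on $n$ also persists under random noise, as shown in Section 7.7.

**Proposition 1.** Replace (2) by
$$\mathrm dz_i=g_i(t,z_{\mathcal N(i)})\,\mathrm dt+\sigma\,\mathrm dW_i,\qquad z(0)=0,$$
where $W$ is a standard Brownian motion in $\mathbb R^N$ and $0<\sigma\le1$. Let $\Lambda,R,T\ge1$, and let all laws be $\Lambda$-Lipschitz in $(t,y)$ for the maximum norm. Suppose that for each public instance, with probability at least $2/3$, the state stays in $[-R,R]^N$ and $|x(T)-x^\star|\le\varepsilon_k\sqrt n$. Then
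$$\frac{\Lambda RNT}{\sigma}\ \ge\ \frac1{15}\,2^{\,n/(\overline w+4)} .\qquad\bullet$$

## 5 EXAMPLE

We evaluate Theorem 2 for $\mathcal C^2$ costs, that is, for $k=1$. All agents have the same state dimension $m$. The first row of the table is the five-agent graph of [1], with edges $(1,2)$, $(2,3)$, $(2,5)$, $(3,4)$, $(4,5)$ and $(5,1)$.

| Network | $\underline w$ | $\overline w$ | $\nu_+$, private | $\nu_+$, public |
|---|---|---|---|---|
| Graph of [1], $m=1$ | $2$ | $3$ | $(5-3a)_+$ | $0$ |
| Directed ring | $2m$ | $2m$ | $(n-a(2m+1))_+$ | $(n-1-a(2m+1))_+$ |
| Undirected star, $m=1$ | $2$ | $n$ | $(n-3a)_+$ | $0$ |

The five-agent graph is too small to show any obstruction for public couplings. Larger networks behave very differently. On a ring of $100$ scalar agents with $\eta=\varepsilon^2$, the optimal time for private costs is $\varepsilon^{-94}$ up to logarithmic factors. It drops to $\varepsilon^{-2}$ for $m=24$ and becomes polylogarithmic for $m=25$.

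The star shows that it matters where the data are located. One well-connected agent can evaluate a public coupling for everybody, but it cannot improve the exponent when the leaves hold private costs.

Finally, Theorem 3(ii) already applies to a directed ring of five scalar agents.

## 6 CONCLUSIONS AND OUTLOOK

Agents with a single scalar state can solve all problems (1) on any strongly connected graph. For measurement errors $\varepsilon^a$ with $a>1$, we have determined up to logarithmic factors how long this takes and how much each additional state helps. On graphs of bounded degree, no algorithm with bounded state dimensions has both polynomial time and an inverse polynomial noise margin for all of these problems at a fixed small accuracy.

The algorithm behind Theorem 2 serves to establish optimality. It needs a common clock and knowledge of the graph, it treats unconstrained problems, and it is not a Lie bracket approximation. We do not know whether Lie bracket approximations can attain the same exponent, nor what the exact exponent is under white noise. Our hard costs have exponentially long descriptions. The results therefore do not exclude efficient algorithms for the sums of products in [1] when these have few terms. They show that some restriction beyond smoothness and convexity is necessary.

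## 7 APPENDIX

### 7.1 Proof of Lemma 1

Put
$$K=\lceil4T/\eta\rceil\le 5T/\eta,\qquad \tau=T/K\le\eta/4,\qquad \eta'=\min\{\eta,\varepsilon\},\qquad\beta=\eta'/K .$$
All rounding below is componentwise and to the nearest value, with a fixed rule for ties. For $0\le l<K$ and $y\in(\frac\eta2\mathbb Z)^{w_i}$, let $I_i(l,y)$ be the integral
$$\int_{l\tau}^{(l+1)\tau}g_i(t,y)\,\mathrm dt$$
rounded to a multiple of $\beta$. The table of $g_i$ is the restriction of $I_i$ to $|y|_\infty\le R+\eta$.

Each coordinate of such a $y$ takes at most $4R/\eta+5\le9R/\eta$ values. Each scalar entry takes at most $2T/\eta'+2\le4T/(\varepsilon\eta)$ values. There are therefore at most $2^{H_i}$ tables.

Given a tuple of laws, define a sequence by $\hat z^0=0$ and
$$\hat z_i^{\,l+1}=\hat z_i^{\,l}+I_i\big(l,\hat y^{\,l}_{\mathcal N(i)}\big),$$
where $\hat y^{\,l}$ is $\hat z^{\,l}$ rounded to $(\frac\eta2\mathbb Z)^N$. Define $z$ by $z(0)=0$ and $\dot z_i=g_i(t,\hat y^{\,l}_{\mathcal N(i)})$ on $[l\tau,(l+1)\tau)$. Summing the rounding errors gives
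$$|z(l\tau)-\hat z^{\,l}|_\infty\le l\beta/2\le\eta'/2 .$$
On the $l$th interval we thus have
$$|z(t)-\hat y^{\,l}|_\infty\le\tau+\eta'/2+\eta/4\le\eta ,$$
so $z$ is an $\eta$-execution.

Suppose that the laws reach $p$. Then $z$ stays in $[-R,R]^N$, so $|\hat y^{\,l}|_\infty\le R+\eta$, and the recursion uses only entries of the tables. Moreover, the output part of $\hat z^K$ is within $\frac32\varepsilon\sqrt n$ of $p$. By induction on $l$, two such tuples with the same tables generate the same sequence. The claim follows from the triangle inequality. ∎

### 7.2 Proof of Lemma 2

Take the regular grid in $Q$ with $q$ points per coordinate. Its spacing $d=\kappa/(q-1)$ satisfies $\kappa/q\le d\le\min\{1,2\kappa/q\}$. Let $r=d\sqrt n/4$, and let $\Theta$ be a maximal subset of the grid with mutual distances greater than $2r$.

Consider the grid points within distance $2r$ of a given point. The cubes of side $d$ centered at them have disjoint interiors and lie in a ball of radius $d\sqrt n$. This ball has volume at most $(2\pi e)^{n/2}d^n<5^nd^n$. Hence there are fewer than $5^n$ such points, and maximality gives $\#\Theta\ge(q/5)^n$.

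Fix $\chi\in\mathcal C^\infty(\mathbb R)$ with $\chi=1$ on $(-\infty,\frac14]$ and $\chi=0$ on $[1,\infty)$. Let
$$\psi(y)=n^{-1/2}(\mathbf 1^\top y)\,\chi(|y|^2).$$
For $|y|\le1$ and $|v|=1$ we have $\psi(y+tv)=(\alpha_0+\alpha_1t)\chi(\alpha_2+2\alpha_3t+t^2)$ with all $|\alpha_j|\le1$. Consequently $|\partial_v^j\psi|\le C_k$ for $0\le j\le k+1$, with $C_k\ge1$ independent of $n$.

Set $\gamma=1/(16C_k)$ and $\delta=2\varepsilon\sqrt n$, and define
$$\varphi_b(x)=-\delta r\sum_{p\in\Theta}b_p\,\psi\Big(\frac{x-p}r\Big).$$
The summands have disjoint supports, so $|\partial_v^j\varphi_b|\le C_k\delta r^{1-j}$. By (4),
$$\kappa\min\{r,r^k\}\ \ge\ \kappa\sqrt n\Big(\frac\kappa{4q}\Big)^k\ \ge\ \frac{\varepsilon\sqrt n}{(4\gamma)^k}\ \ge\ 2C_k\delta .\tag{7}$$
Hence $|\partial_v^j\varphi_b|\le\kappa/2$ for $2\le j\le k+1$, and $|\partial_v\varphi_b|\le\kappa r/2\le\kappa\sqrt n$. Together with $r\le\kappa\sqrt n/(2q)$, this proves the first assertion.

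By (7) we also have $\delta\le r/2$. The point $p+2\varepsilon b_p\mathbf 1$ therefore lies in the ball $|x-p|\le r/2$, on which $\nabla\varphi_b=-2\varepsilon b_p\mathbf 1$. It is thus a critical point of the strongly convex function $\frac12|x-p|^2+\varphi_b$, and hence its minimizer. Finally, $\delta\le r/2$ gives $2\varepsilon\le d/8\le\frac18$, so this point lies in $[-\frac58,\frac58]^n$. ∎

### 7.3 Proof of Lemma 3

In each phase below exactly one cell moves. Its law has the form $\alpha(t)f(y)$, where $\alpha$ and $f$ are smooth, $0\le\alpha\le1$, $|f|\le1$, and $\alpha$ is supported in the interior of the phase. We prescribe constant values of $f$ on finitely many disjoint compact sets. A smooth extension with $|f|\le1$ then exists.

*Pass, first phase.* This phase has length $2L$, and $\int\alpha=L$. The first cell of agent $i$ moves. For each possible content of the cells that $i$ reads, consider the following set of measurements:

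- the moving cell is measured in its block, at distance at least $u/2$ from the ends;
- every other cell is measured within $3\eta$ of its position (6).

These sets are compact and disjoint. On each of them put $f=uc'/L$, where $c'$ is the required new token value.

As long as the moving cell is at distance at least $u/2+\eta$ from the ends of its block, its velocity is exactly $\alpha(t)uc'/L$. With this velocity its distance from the ends remains at least $u-2\eta>u/2+\eta$. By continuity, the condition holds throughout the phase. The cell is displaced by exactly $uc'$, so its register changes from $0$ to $c'$.

*Pass, second phase.* This phase also has length $2L$, and $\int\alpha=L$. The first cell of agent $j$ moves. For a measurement of this cell at distance at least $u/2$ from the ends of a block, let $\zeta$ be its offset from the position (6) with $c=0$ in that block. Put $f=-1$ for $\zeta\ge\eta$ and $f=1$ for $\zeta\le-\eta$.

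The true offset starts in $[-2\eta,\,L-2u+2\eta]$. On a neighborhood of this interval, the velocity is $-\alpha$ when the offset is at least $2\eta$, and it is $+\alpha$ when the offset is at most $-2\eta$. The offset therefore enters $[-2\eta,2\eta]$ during the phase and stays there. The register is reset, and the word is unchanged.

*Write.* This phase has length $4$, and $\int\alpha=2$. Let $\Delta(c)$ be the required increment, where we may assume $|\Delta(c)|<2^A$. Put $f=L\Delta(c)/2$ whenever the first cell of $j$ is measured within $3\eta$ of a position (6) with register value $c$. That cell is at rest. The selected cell of agent $i$ therefore moves monotonically by exactly $L\Delta(c)$.

After each operation all cells are again within $2\eta$ of positions (6), so errors do not accumulate. All cells stay in $[-1,1]$. ∎

### 7.4 Proof of Lemma 4

Choose $\lambda=O(\log B)$ so that the token can hold the working memory and a bounded number of further bits. Let $u$ be the power of two with $8\eta\le u<16\eta$. Then
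$$L=2^\lambda u\le B^{O(1)}\eta,\qquad A=\log(2/L)=a\log(1/\varepsilon)-O(\log B).$$
Since $a>1$, we have $A\ge B$ for small $\varepsilon$.

First move all cells from $0$ to $-1+u$ by an open-loop input. All words and registers are then zero, and we regard the token as being at agent $1$. The integer $X_j$ is kept in the leading $B$ bits of the first word of agent $j$. Between steps of the program all other bits of the words are zero. By (6), $x_j$ is then within $L\le2^{1-B}$ of $-1+2^{1-B}X_j$.

*Tours.* By strong connectivity there is a closed sequence of agents, starting and ending at agent $1$ and containing every agent, in which each agent reads its predecessor. A *tour* passes the token along this sequence and takes time $O(L)$.

One tour suffices to update the working memory, or to copy a stored bit or a bit of $\theta_j$ into the token. To overwrite a stored bit, we first read it. In a second tour, each pass is preceded by write operations on all words of the receiving agent. The owner of the bit adds $0$ or the appropriate signed power of two at its first visit, and all other increments are zero. Overwriting a bit, or exchanging two stored bits, thus takes time $O(1)$.

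*Queries.* To query agent $i$, first perform a fixed sequence of $O(B)$ exchanges that brings $\min\{\ell,w_iA\}$ bits of the index into the words that $i$ reads. The remaining bits of the index have $2^{(\ell-w_iA)_+}$ possible values. Go through these candidates in a fixed order, so that all agents know the current candidate from the clock, and run two tours for each.

In the first tour, the agents compare the remaining index bits that they hold with the candidate. The token records whether all of them agree. If they do, then in the second tour agent $i$ knows the whole index, partly from its measurements and partly from the clock. It stores the answer in the token. Exactly one candidate agrees. Afterwards the exchanges are undone.

No word is written during the enumeration. Since $2^{-A}=L/2$ and $L\le1$, the query takes time
$$O\big(B+2^{(\ell-w_iA)_+}L\big)\le O\big(B+2^\ell L^{w+1}\big)\le B^{O(1)}\big(1+2^\ell\eta^{\,w+1}\big).$$

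*Schedule.* For each step of the program, run the reading routine, the writing routine and the query routines of all agents in $S$. The token determines which of them takes effect. Repeat this as often as the bound on the number of steps requires, with idle steps after the program has stopped. The resulting schedule does not depend on the data, and the law of each agent depends on no data but its own. ∎

### 7.5 Proof of Theorem 2

*Lower bound.* Consider an algorithm with time $T$, and put $T'=\max\{T,1\}$. By Theorem 1 and (3),
$$T'\log\frac{4T'}{\varepsilon^{1+a}}\ge c'\varepsilon^{-\nu}$$
for some $c'>0$ and all small $\varepsilon$. If $\nu>0$, this gives $T'\ge c\,\varepsilon^{-\nu}/\log(1/\varepsilon)>1$, and hence $T=T'$. If $\nu\le0$, consider the instance with $\varphi_i=0$ and $\theta=\frac12\mathbf 1$. The speed bound gives $T\ge\frac12-\varepsilon$, which suffices.

*Upper bound for the private class.* Let $h=2^{1-B}$. The integers $X_j$ represent the point $\xi$ with $\xi_j=-1+hX_j\in[-1,1-h]$. Let $S$ contain all agents, and let the index consist of the leading $\lceil B/k\rceil$ bits of every $X_j$. Then $2^\ell=O(\varepsilon^{-n/k})$. Setting all other bits to zero gives a point $\bar\xi$, determined by the index, with $|\xi-\bar\xi|=O(h^{1/k})$.

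In response to queries, agent $i$ supplies the bits of the Taylor coefficients of $\frac1n\partial_j\varphi_i$ at $\bar\xi$, up to degree $k-1$ and rounded to multiples of $h$. The working memory specifies $j$, the coefficient and the bit position. Let $G_j$ be the sum over $i$ of these rounded Taylor polynomials, evaluated at $\xi$, plus $\xi_j$, minus a rounding of $\theta_j$ to a multiple of $h$. The derivative bounds in $\Phi_k$ give
$$|G_j-\partial_jF(\xi)|\le C_1h,\tag{8}$$
with an integer $C_1$ that depends only on $n$ and $k$.

The number $G_j$ results from a bounded number of additions and multiplications of $O(B)$-bit numbers whose bits the program can obtain. Each bit of a sum or product can be computed column by column, using counters and a carry of $O(\log B)$ bits. Bits of intermediate results are recomputed when needed, cf. [20, Ch. 4]. The program can therefore compute any bit of $G_j$, and compare $G_j$ with the thresholds below, in $B^{O(1)}$ steps and with $O(\log B)$ bits of memory.

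The program runs through stages with step sizes $s=2^{-3},2^{-4},\dots,h$. Within a stage, it performs the move
$$\xi_j\leftarrow\xi_j-s\operatorname{sign}G_j$$
as long as there is a $j$ such that $|G_j|\ge(C_1+2)s$ and the new value lies in $[-1,1-h]$. A move is carried out in place by propagating a carry. By (8), $\partial_jF(\xi)$ has the sign of $G_j$ and modulus at least $2s$. Each move therefore decreases $F$ by at least $2s^2-\frac34s^2>s^2$.

At the end of a stage, one of two cases holds for each $j$:

- $|G_j|<(C_1+2)s$, and hence $|\partial_jF(\xi)|\le(2C_1+2)s$.
- The threshold is met, but the move would leave the interval. Then either $\partial_jF(\xi)>0$ and $\xi_j<-\frac78$, or $\partial_jF(\xi)<0$ and $\xi_j>\frac34$. In both situations $\partial_jF(\xi)(\xi_j-x_j^\star)\le0$.

By strong convexity,
$$\tfrac12|\xi-x^\star|^2\le\nabla F(\xi)^\top(\xi-x^\star)\le(2C_1+2)s\sqrt n\,|\xi-x^\star| .$$
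Thus $|\xi-x^\star|\le C_2s$ with $C_2=4(C_1+1)\sqrt n$, and $F(\xi)-F(x^\star)\le\frac34C_2^2s^2$. The next stage consequently has at most $3C_2^2$ moves. The first stage has $O(1)$ moves, because the initial gap is bounded.

The program thus stops after $O(B)$ moves and $B^{O(1)}$ steps, with $|\xi-x^\star|\le C_2h$. For a sufficiently large constant $C_0$, Lemma 4 gives accuracy $\varepsilon$ in time
$$B^{O(1)}\big(1+\varepsilon^{-n/k+a(\underline w+1)}\big).$$

*Upper bound for the public class.* Choose $i$ with $w_i=\overline w$ and write $x=(x_i,x')$. Let $\omega(x')$ be the unique solution of
$$\omega-\theta_i+\partial_i\varphi(\omega,x')=0 .$$
Since $1+\partial_i^2\varphi\ge\frac12$, the implicit function theorem shows that $\omega$ is $\mathcal C^k$. Its derivatives of orders $0,\dots,k$ are bounded in terms of $n$ and $k$.

The function $\tilde F(x')=F(\omega(x'),x')$ has minimizer $(x^\star)'$. Its Hessian is a Schur complement of $\nabla^2F$ and so lies between $\frac12I$ and $\frac32I$. For $j\ne i$,
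$$\partial_j\tilde F(x')=x_j-\theta_j+\partial_j\varphi(\omega(x'),x').$$
The last term is a $\mathcal C^k$ function with bounded derivatives. Like $\omega$, it is determined by the data of agent $i$.

We can therefore run the previous program on $\tilde F$, with $S=\{i\}$ and $\ell=(n-1)\lceil B/k\rceil$. It ends with $|\xi'-(x^\star)'|=O(h)$. The program then evaluates the rounded Taylor polynomial of $\omega$ at $\xi'$ and stores the result in $X_i$, bit by bit. This does not change the index. As $\omega$ is Lipschitz and $\omega((x^\star)')=x_i^\star$, we obtain $|\xi_i-x_i^\star|=O(h)$. For large $C_0$, Lemma 4 gives accuracy $\varepsilon$ in time
$$B^{O(1)}\big(1+\varepsilon^{-(n-1)/k+a(\overline w+1)}\big).\qquad∎$$

### 7.6 Proof of Theorem 3

*Stability implies robustness.* Consider an exponentially stable scheme. Choose an integer $t_1$ with $Me^{-\mu t_1}\le\frac12$ and put $R=M+M^2+1$. Let $\Lambda$ be a Lipschitz constant of the $g_i$ on $|y|_\infty\le R+1$ for the maximum norm. Put $\Gamma=e^{\Lambda t_1}$ and let $\eta\le1/(2\Gamma)$.

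For an $\eta$-execution $z$ let $E_j=|z(jt_1)-z^\star(jt_1)|_\infty$, so that $E_0\le M$. If $E_j\le M$, the noise-free solution starting from $z(jt_1)$ has maximum norm at most $M+M^2$. By Gronwall's inequality, $z$ stays within $\Gamma\eta\le\frac12$ of it for a time $t_1$. Hence $E_{j+1}\le E_j/2+\Gamma\eta\le M$. By induction, $z$ stays in $[-R,R]^N$ and
$$E_j\le M2^{-j}+2\Gamma\eta .$$

For $|y|_\infty\le R+1$ and almost all $t$, the $g_i$ are bounded by $V=M+\Lambda(R+1+M)$. Truncate them at $V$ and slow time down by the factor $V$. For all small $\varepsilon$, this gives a distributed algorithm that solves the same instances with parameters
$$\big(\varepsilon,\ \varepsilon/(4\Gamma),\ O(\log(1/\varepsilon)),\ R\big).\tag{9}$$

(i) With the parameters (9) we have $H_i=O\big(\varepsilon^{-(w_i+1)}\log^2(1/\varepsilon)\big)$. Theorem 1(ii) requires $H_i\ge c\,\varepsilon^{-n/k}$. Letting $\varepsilon\to0$ gives $w_i+1\ge n/k$.

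(ii) Let $l_0$ be large. For $l\ge l_0$ choose cubes $Q_l\subset[-\frac12,\frac12]^n$ of side $\kappa_l=l^{-2}$ whose $\kappa_l$-neighborhoods are pairwise disjoint. Apply Lemma 2 to $Q_l$ with accuracy $2^{-l}$. This gives sets $\Theta_l$ and numbers $q_l=2^{\,l/k+O(\log l)}$. For the parameters
$$(\varepsilon,\eta,T,R)=\big(2^{-l},\ 2^{-l}/l,\ l^2,\ l\big)\tag{10}$$
we have
$$q_l\sum_iH_i\le2^{\,l(1/k+\overline w+1)+O(\log l)},\qquad \#\Theta_l\ge2^{\,ln/k-O(\log l)} .$$
By hypothesis, the first quantity is smaller than the second if $l_0$ is large. By (5) there is a pattern $b^l\in\{\pm1\}^{\Theta_l}$ that is not realizable with the parameters (10).

Let $\varphi=\sum_{l\ge l_0}\varphi_{b^l}$. The series converges in $\mathcal C^{k+1}$, and $\varphi\in\Phi_k$ because $\sum_l\kappa_l\le1$. For large $l_0$, the $l$th summand is supported in the interior of the $\kappa_l$-neighborhood of $Q_l$, where all other summands vanish. For $\theta=p\in\Theta_l$, the minimizer of (1) is therefore $p+2^{1-l}b^l_p\mathbf 1$.

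By (9), an exponentially stable scheme for this coupling would realize $b^l$ with the parameters (10) for all large $l$. This is a contradiction. ∎

### 7.7 Proof of Proposition 1

Compose each law with the projection of $y$ onto $[-R,R]^{w_i}$. This does not change the probability of success. Let $\delta=\sigma/(5\sqrt{NT})$.

As the table of a law we now take its values at the points of $(\delta/\Lambda)\mathbb Z^{1+w_i}$ in $[0,T]\times[-R,R]^{w_i}$, rounded to multiples of $\delta$. The logarithm of the number of tables is at most
$$H_i'=m_i\,\frac{2\Lambda T}\delta\Big(\frac{3\Lambda R}\delta\Big)^{w_i}\log\frac4\delta .$$

Two laws with the same table differ by at most $3\delta$ in every component, everywhere. Consider two systems with the same tables. By Girsanov's theorem, the relative entropy (in natural units) of their path distributions is at most $9\delta^2NT/(2\sigma^2)$. By Pinsker's inequality, the probabilities that they assign to any event differ by at most
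$$\frac{3\delta\sqrt{NT}}{2\sigma}=\frac3{10}<\frac13 .$$

If two minimizers are at distance $4\varepsilon_k\sqrt n$, the two success events are disjoint. Systems with the same tables cannot both succeed with probability at least $2/3$. The counting in the proof of Theorem 1(i), with $q=10$, therefore gives $10\sum_iH_i'\ge2^n$.

Put $Y=\Lambda RNT/\sigma\ge2$. Then $N\le Y$, $\Lambda T/\delta\le5Y^2$, $\Lambda R/\delta\le5Y$ and $\log(4/\delta)\le5Y$. Hence
$$2^n\le500\,Y^4(15Y)^{\overline w}\le(15Y)^{\overline w+4},$$
which is the claimed bound. ∎
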